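# CLOSEDNESS OF THE KEY SETS IN HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and setting of the problem

The duality theory of homogeneous programming (=HP) goes back to Eisenberg [2]. Gwinner [5] and Nozawa [10] proved duality theorems which need no topology on the underlying cones. Each assumes that a certain set of functions is closed under pointwise convergence. Nozawa rewrote HP as a linear program indexed by rays and applied Kretschmer's theorem [9]. He showed that his key set $G$ is closed whenever Gwinner's key set $C$ is, and he gave an example on a half-line in which only $G$ is closed.

We ask what is really gained by passing to rays. For continuous data and a feasible dual problem, the two closedness conditions turn out to differ only in dimension one. There is a different gain: in separable Banach spaces, again for continuous data, it suffices for duality that $G$ be closed along each line.

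To be precise, let $X$ and $Y$ be convex cones in real linear spaces. They contain the origins and may contain lines. By $\dim Y$ we mean the algebraic dimension of the span of $Y$. Let $f$ be a sublinear function on $X$ and $g$ a superlinear function on $Y$. Let $h$ be a function on $X\times Y$ such that each $h_x=h(x,\cdot)$ is sublinear and each $h(\cdot,y)$ is superlinear. All three functions are real valued. The primal and dual problems are

$$\text{(PHP)}\qquad M=\inf\{f(x);\ x\in V\},\qquad V=\{x\in X;\ h_x\ge g\},$$

$$\text{(DHP)}\qquad M^*=\sup\{g(y);\ y\in W\},\qquad W=\{y\in Y;\ h(\cdot,y)\le f\}.$$

We always have $M^*\le M$.

Give $R^Y$ the product topology, and let $H$ be its subspace of positively homogeneous functions. The key sets are

$$C=\{u\in R^Y;\ u\ge f(x)-h_x\text{ for some }x\in X\},$$

$$G=\{(v,q)\in H\times R;\ v\le h_x\text{ and }f(x)\le q\text{ for some }x\in X\}.$$

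In the second formula we say that $x$ *represents* $(v,q)$. Choosing one point on each ray identifies $H$, linearly and topologically, with the space of functions on rays used in [10]. By [10; Lemma 3.3], our $G$ is then the set $G$ of that paper. The known results are as follows.

**Theorem 1.1** ([5; §8], [10; Theorem 3.3 and §4]). *If $C$ is closed, then so is $G$. If $G$ is closed and $V$, $W$ are nonempty, then $M=M^*$ and the infimum in PHP is attained.*

A set is called *algebraically closed* if it meets every line in a closed subset of that line. Assuming $W\neq\emptyset$, we prove the following.

**(a)** If $\dim Y\ge2$ and every $h_x$ is continuous on segments, then $G$ is closed if and only if $C$ is closed. Without these two hypotheses, closedness of $G$ implies closedness of $C$ after certain rays lying in one-dimensional faces are deleted from $Y$. The deletion affects neither the values nor their attainment (Section 3).

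**(b)** Suppose that $\dim Y$ is at most countable, that the finite dimensional sections of $Y$ are closed, and that every $h_x$ is continuous on them. Then $G$ is closed as soon as it is algebraically closed. This implication fails for suitable bilinear data on every cone of uncountable dimension (Section 4).

**(c)** Suppose that $Y$ is a closed cone in a separable Banach space $E$ and that every $h_x$ is continuous. If $G$ is algebraically closed, then duality holds with primal attainment for every upper semicontinuous $g$ with $M^*<\infty$. When $Y-Y=E$, the set $G$ is closed if and only if it is algebraically closed and the span of $W$ has finite codimension (Section 5).

Closedness conditions of this kind have been related to coerciveness by Gwinner and Pomerol [7], and to conditions of Karlin and Slater type by Gwinner and Oettli [6]. Goberna, López and Volle [4] obtain primal attainment for infinite convex programs from compactness and relative closedness assumptions. Khanh, Khoa and Mo [8] give a topology-free duality condition for conic linear programs. It is equivalent to weak closedness of Kretschmer's set, so for the linear program on rays it is again the closedness of $G$. The hypothesis in (c) is strictly weaker. We know of no comparison of $C$ and $G$ beyond [10].

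## 2. Preliminaries on the set $G$

The set $G$ is a convex cone containing $(0,0)$. If it contains $(v,q)$, then it contains every $(v',q')\in H\times R$ with $v'\le v$ and $q'\ge q$. For $e\in Y\setminus\{0\}$, define $\delta_e\in H$ by $\delta_e(te)=t$ for $t>0$ and $\delta_e=0$ elsewhere.

Algebraic closedness will be used through the next lemma. The device is that of relatively uniform convergence in vector lattices.

**Lemma 2.1.** *Let $G$ be algebraically closed and $(v,q)\in H\times R$. Suppose that $x_1,x_2,\ldots\in X$ satisfy $f(x_n)\le q+1/n$ and*

$$u(y):=\sup_n\, n\,(v(y)-h(x_n,y))<\infty\quad\text{for every }y\in Y.$$

*Then $(v,q)\in G$.*

Proof. We have $u\in H$, and $x_n$ represents $(v,q)+n^{-1}(-u,1)$. These points lie on one line and tend to $(v,q)$.

By a *relation* we mean an inequality

$$\sum_{j=1}^k h(x,y_j)\le tf(x)\quad\text{for all }x\in X,\tag{2.1}$$

where $y_j\in Y$ and $t\ge0$. The next lemma is the usual separation argument behind Theorem 1.1.

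**Lemma 2.2.** *A point $(v,q)$ belongs to the closure $\overline G$ if and only if $\sum_j v(y_j)\le tq$ for every relation (2.1). If $M^*$ is finite, then $(g,M^*)\in\overline G$.*

Proof. A continuous linear functional on $H\times R$ has the form $\sum_j\lambda_jv(y_j)-tq$, with finitely many nonzero $y_j$ on distinct rays. If it is nonpositive on $G$, testing it at $(-\delta_{y_j},0)$ and $(0,1)$ gives $\lambda_j\ge0$ and $t\ge0$. We may then absorb $\lambda_j$ into $y_j$. Thus the functionals which are nonpositive on $G$ are exactly those given by relations, and the bipolar theorem proves the first assertion.

Let $w\in W$ and $s>0$. For any relation (2.1), the point $(sw+\sum_jy_j)/(s+t)$ lies in $W$. Hence

$$sg(w)+\sum_jg(y_j)\le(s+t)M^*.$$

Letting $s\to0$ proves the second assertion.

## 3. Relation between the closedness of $C$ and $G$

Consider the convex cone

$$Z=\{x\in X;\ f(x)\le0,\ h_x\ge0\}.$$

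DEFINITION 3.1. A nonzero $e\in Y$ is *free* if $h(x,e)>0$ for some $x\in Z$, or equivalently if $(\delta_e,0)\in G$. The set of free points is denoted by $F$. A nonzero $e\in Y$ is an *edge point* if it is not the sum of two linearly independent elements of $Y$.

Both sets are unions of rays. If $Y$ contains no line, its edge points are the nonzero points of its extreme rays.

The following lemma rests on a conflict: a convex function is bounded above on a segment, while an element of $H$ need not be.

**Lemma 3.1.** *Let $G$ be algebraically closed. Then every free point is an edge point. If moreover $\dim Y\ge2$ and every $h_x$ is continuous on segments, then $F=\emptyset$.*

Proof. We claim that

$$h(x,a+b)=0\quad\text{if }x\in Z\text{ and }a,b\in Y\text{ are linearly independent.}\tag{3.1}$$

Suppose that $h(x,a+b)>0$, and let $S$ be the segment from $2a$ to $2b$. Of any two points of $S$ symmetric about $a+b$, at least one satisfies $h_x>0$. So $h_x$ is positive at infinitely many points $y_1,y_2,\ldots$ of $S$. They lie on distinct rays, and therefore $v=\sum_k k\delta_{y_k}$ belongs to $H$.

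Choose $c_n>0$ with $c_nh(x,y_k)\ge k$ for $k\le n$. Then $f(c_nx)\le0$, and for each $y$ we have $v(y)\le h(c_nx,y)$ for all large $n$. Lemma 2.1 gives $(v,0)\in G$, so $v\le h_{x'}$ for some $x'$. This is impossible, since the convex function $h_{x'}$ is bounded above on $S$.

This proves (3.1) and the first assertion. For the second, let $x\in Z$ and $e\in Y\setminus\{0\}$, and take $b\in Y$ independent of $e$. By (3.1), $h_x$ vanishes on the open segment between $e$ and $b$. Continuity gives $h(x,e)=0$.

We call $y\in Y$ *controlled* if there are $y'\in Y$ and $t\ge0$ such that

$$h(x,y)+h(x,y')\le tf(x)\quad\text{for all }x\in X.\tag{3.2}$$

**Lemma 3.2.** *If $G$ is closed, then every $y\in Y\setminus F$ is controlled.*

Proof. We may assume $y\ne0$. Since $(\delta_y,0)\notin\overline G$, Lemma 2.2 gives a relation with $\sum_j\delta_y(y_j)>0$. Thus some $y_j$ equals $sy$ with $s>0$. Divide the relation by $s$ and combine the other terms by the subadditivity of $h_x$.

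**Theorem 3.1.** *Assume that $W\ne\emptyset$. Then $C$ is closed if and only if $G$ is closed and $F=\emptyset$. In particular, if $\dim Y\ge2$ and every $h_x$ is continuous on segments, then $C$ is closed if and only if $G$ is closed.*

Proof. Let $C$ be closed. Then $G$ is closed by Theorem 1.1. Suppose that $x\in Z$ and $h(x,e)>0$. Put $u(te)=-1/t$ for $t>0$ and $u=0$ elsewhere. The functions $\max\{u,\ n(f(x)-h_x)\}$ belong to $C$ and converge to $u$. Hence some $x'$ satisfies

$$-1/t\ge f(x')-th(x',e)\quad\text{for all }t>0.$$

This fails for small $t$. Therefore $F=\emptyset$.

Conversely, let $G$ be closed and $F=\emptyset$. Take a net $u_i\to u$ in $R^Y$ with $u_i\ge f(x_i)-h_{x_i}$, and fix $w\in W$. Evaluation at $2w$ and at $0$ gives

$$-u_i(2w)\le f(x_i)\le u_i(0).$$

For $y\in Y$, take $y'$ and $t$ as in (3.2). Then

$$f(x_i)-u_i(y)\le h(x_i,y)\le(t-1)f(x_i)+u_i(y').$$

By Tychonoff's theorem, a subnet of $(h_{x_i},f(x_i))$ converges pointwise, with values in $[-\infty,\infty]$, to some $(v,q)$. The two estimates show that all these values are finite. Hence $(v,q)\in G$. If $x$ represents this point, then $u\ge q-v\ge f(x)-h_x$, so $u\in C$.

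The last assertion follows from Lemma 3.1.

For arbitrary data, Nozawa's theorem is Gwinner's theorem applied on a smaller cone.

**Theorem 3.2.** *Assume that $W\neq\emptyset$ and that $G$ is closed. Then $F$ consists of edge points, and $Y_0=Y\setminus F$ is a convex cone containing $W$. Let $C_0$ and $G_0$ be the key sets obtained by restricting $h$ to $X\times Y_0$. Then $C_0$ is closed and*

$$G=\{(v,q)\in H\times R;\ (v|_{Y_0},q)\in G_0\}.\tag{3.3}$$

*For every $g$, restriction to $Y_0$ preserves $M$, $M^*$ and the existence of optimal solutions.*

Proof. Lemma 3.1 gives the first assertion. The second follows from

$$Y_0=\{y\in Y;\ h(z,y)\le0\text{ for all }z\in Z\}.$$

One inclusion in (3.3) is clear. For the other, suppose that $v\le h_x$ on $Y_0$ and $f(x)\le q$. Let $B\subset F$ be finite. A sum of large multiples of elements of $Z$ gives $z\in Z$ with $h_x+h_z\ge v$ on $B$. Then $x+z$ represents $(\min\{v,h_{x+z}\},q)$, whose first component equals $v$ on $Y_0\cup B$. Letting $B$ increase, we obtain $(v,q)\in\overline G=G$.

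By (3.3), $G_0$ is the inverse image of $G$ under the continuous map which extends functions by zero on $F$. Hence $G_0$ is closed. A free point $e$ of the restricted problem would satisfy $(\delta_e,0)\in G$, contrary to $e\in Y_0$. So $C_0$ is closed by Theorem 3.1. Finally, restriction changes neither $W$ nor the set $\{q;\ (g,q)\in G\}$, which proves the last assertion.

EXAMPLE 3.1. Let $e$ be an edge point of any cone $Y$. If $a,b\in Y$ and $a+b$ is a positive multiple of $e$, then $a$ and $b$ are real multiples of $e$. It follows that $\delta_e$ is sublinear. Take $X=[0,\infty)$, $f=0$ and $h(x,y)=x\delta_e(y)$. Then $0\in W$, and

$$G=\{(v,q);\ q\ge0,\ v\le0\text{ off the ray of }e\}$$

is closed. Since $e$ is free, $C$ is not closed. For $Y=[0,\infty)$ and $e=1$ this is the example in [10].

Consequently, *the two closedness conditions agree for all data on $Y$ with $W\ne\emptyset$ if and only if $Y$ has no edge point.*

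When $X$ is finite dimensional, we are led back to a hypothesis of the type used by Eisenberg [2].

**Corollary.** *Assume that $W\ne\emptyset$, $\dim Y\ge2$ and every $h_x$ is continuous on segments. Let $X$ be closed in a finite dimensional space, $f$ lower semicontinuous and every $h(\cdot,y)$ upper semicontinuous. Suppose that $f(x)=0$ and $h_x=0$ hold together only for $x=0$. Then closedness of $C$, closedness of $G$ and algebraic closedness of $G$ are each equivalent to $Z=\{0\}$.*

Proof. Let $G$ be algebraically closed, $x\in Z$ and $w\in W$. Lemma 3.1 gives $h_x=0$. Then $0\ge f(x)\ge h(x,w)=0$, so $x=0$.

Let $Z=\{0\}$, and let $x_i$ represent the terms of a convergent net in $G$. If $\|x_i\|\to\infty$ along a subnet, semicontinuity shows that a cluster point of $x_i/\|x_i\|$ along it is a nonzero element of $Z$. Hence $x_i$ is eventually bounded, and any cluster point represents the limit. Thus $G$ is closed, and so is $C$ by Theorem 3.1.

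## 4. Cones of countable dimension

We first pass from lines to sequences.

**Lemma 4.1.** *Let $G$ be algebraically closed. Suppose that $Y$ is a countable union of sets $Y_m$, each carrying a separable metric for which every $h_x$ is continuous. For each $v\in H$ there is a countable set $D\subset Y\setminus\{0\}$ with the following property. If $q\in R$ and a sequence $x_n\in X$ satisfy*

$$\limsup_n f(x_n)\le q,\qquad \liminf_n h(x_n,d)\ge v(d)\quad(d\in D),\qquad \inf_n h(x_n,y)>-\infty\quad(y\in Y),$$

*then $(v,q)\in G$. In particular, $G$ is sequentially closed.*

Proof. For each $m$, choose a countable dense subset of the graph of $v|_{Y_m}$ in $Y_m\times R$. Let $D=\{d_1,d_2,\ldots\}$ consist of the nonzero first coordinates of the chosen points. Since $h_x(0)=v(0)$, continuity shows that $h_x\ge v$ on $D$ implies $h_x\ge v$ on $Y$.

Passing to a subsequence, we may assume that $f(x_n)\le q+1/n$ and $h(x_n,d_j)\ge v(d_j)-1/n$ for $j\le n$. Define $v'\in H$ to be $v$ on the rays through $D$ and $\inf_nh_{x_n}$ elsewhere. Lemma 2.1 gives $(v',q)\in G$. Any $x$ representing $(v',q)$ also represents $(v,q)$.

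Finally, representatives of a sequence in $G$ converging to $(v,q)$ satisfy the three conditions.

**Theorem 4.1.** *Let $\dim Y$ be at most countable. Assume that, for every finite dimensional subspace $L$, the set $Y\cap L$ is closed and every $h_x$ is continuous on it. If $G$ is algebraically closed, then $G$ is closed. If in addition $W\neq\emptyset$ and $\dim Y\ge2$, then $C$ is closed.*

Proof. If $\dim Y\le1$, then $H$ is finite dimensional and Lemma 4.1 suffices. Let $\dim Y\ge2$. Fix a norm on the span of $Y$ and a basis $e_1,e_2,\ldots$ of that span contained in $Y$. Let $Y_n$ be the intersection of $Y$ with the span of those $e_k$ with $k\le n$.

We first show that every point is controlled. Suppose that $e$ is not; then $e\ne0$. Put

$$K_n=\{y\in Y_n;\ \|y\|\le n\}\times[0,n],\qquad \Phi(x;y,t)=h(x,e)+h(x,y)-tf(x).$$

The function $\Phi$ is concave in $x$, and convex and continuous on the compact convex set $K_n$. Under these conditions Fan's minimax theorem [3; Theorem 2] states that

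$$\sup_X\min_{K_n}\Phi=\min_{K_n}\sup_X\Phi.$$

The right side is $\infty$, because $e$ is not controlled and $\Phi$ is homogeneous in $x$. Choose $x_n$ with $\Phi(x_n;\cdot,\cdot)>0$ on $K_n$. Evaluation at $(0,0)$ allows the normalization $h(x_n,e)=1$. Then

$$f(x_n)\le1/n,\qquad h(x_n,y)\ge-\|y\|/n\quad(y\in Y_n).$$

Lemma 2.1 gives $(\delta_e,0)\in G$, contrary to Lemma 3.1.

Now let a net $(v_i,q_i)$ in $G$, represented by $x_i$, converge to $(v,q)$. By (3.2),

$$v_i(y)\le h(x_i,y)\le tq_i-v_i(y'),$$

so $h(x_i,y)$ is eventually bounded for each $y$. Fix $m$ and put $a=\sum_{k\le m}e_k$. If $y=\sum_{k\le m}s_ke_k\in Y_m$ with all $|s_k|\le1$, then $a=y+\sum_{k\le m}(1-s_k)e_k$. Hence

$$h(x_i,y)\ge h(x_i,a)-2\sum_{k\le m}|h(x_i,e_k)|.$$

Thus there are a constant $c_m$ and an index $i_m$ such that $h(x_i,y)\ge-c_m\|y\|$ for all $y\in Y_m$ and $i\ge i_m$.

Let $D=\{d_j\}$ be the set given for $v$ by Lemma 4.1. Choose $i(n)\ge i_1,\ldots,i_n$ so that $q_{i(n)}\le q+1/n$ and $v_{i(n)}(d_j)\ge v(d_j)-1/n$ for $j\le n$. The sequence $x_{i(n)}$ satisfies the conditions of that lemma, so $(v,q)\in G$. The assertion on $C$ follows from Theorem 3.1.

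The restriction on the dimension is exact.

EXAMPLE 4.1. Let $Y$ be any cone of uncountable dimension. Choose a basis $\{e_k;\ k\in I\}\subset Y$ of its span, and write $y_k$ for the coordinates of $y$. Let $X$ consist of the pairs $(a,t)$, where $t\ge0$ and $a$ is a bounded function on $I$ with countable support. Define

$$f(a,t)=\|a\|_\infty+2t,\qquad h((a,t),y)=\sum_k(a_k+t)y_k,\qquad g(y)=\sum_ky_k.$$

A sequence in $X$ on which $f$ is bounded involves only countably many coordinates of $I$. So it has a subsequence converging coordinatewise to some $x\in X$. Along this subsequence $h(\cdot,y)$ converges to $h(x,y)$, and $f(x)$ is at most the lower limit of $f$. Hence $G$ is sequentially closed, and therefore algebraically closed.

We have $W=\{y\in Y;\ \sum_k|y_k|\le1\}$, so $M^*=1$. A feasible $(a,t)$ satisfies $a_k+t\ge1$ for all $k$, which forces $t\ge1$. Since $(0,1)\in V$, we get $M=2$. By Theorem 1.1, $G$ is not closed.

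## 5. Cones in separable Banach spaces

Throughout this section, $Y$ is a closed convex cone in a separable Banach space $E$, and every $h_x$ is continuous on $Y$. No topology is imposed on $X$. We use the following form of the Krein–Šmulian theorem [1; V.12]: in the dual of a separable Banach space, a weak\* sequentially closed convex set is weak\* closed.

**Lemma 5.1.** *Let $G$ be algebraically closed and $(v,q)\in\overline G$. If $v\ge g_0$ for some real valued, upper semicontinuous, superlinear function $g_0$ on $Y$, then $(v,q)\in G$.*

Proof. Let $D=\{d_j\}$ be the set given for $v$ by Lemma 4.1, and fix $n$. Let $\Lambda$ be the set of $(\ell,a,r)\in E^*\times R^n\times R$ for which some $x\in X$ satisfies

$$g_0+\ell\le h_x\text{ on }Y,\qquad a_j\le h(x,d_j)\quad(j\le n),\qquad f(x)\le r.$$

This set is convex. Let $v_{\ell,a}(y)$ be the largest of $g_0(y)+\ell(y)$ and the numbers $sa_j$ with $j\le n$, $s>0$ and $y=sd_j$. The map $(\ell,a,r)\mapsto(v_{\ell,a},r)$ is weak\* continuous into $H\times R$, and $\Lambda$ is the inverse image of $G$. By Lemma 4.1, $\Lambda$ is weak\* sequentially closed. Hence it is weak\* closed.

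For $x\in X$, let $\varphi_x$ equal $h_x-g_0$ on $Y$ and $\infty$ elsewhere. It is lower semicontinuous and sublinear on $E$, so it is the supremum of its minorants in $E^*$. In particular $\Lambda\ne\emptyset$.

We claim that $(0,(v(d_j))_{j\le n},q)\in\Lambda$. Otherwise there are $y\in E$ and real numbers $\lambda_j,t,\alpha$ such that

$$\ell(y)+\sum_j\lambda_ja_j-tr\le\alpha<\sum_j\lambda_jv(d_j)-tq\quad\text{for all }(\ell,a,r)\in\Lambda.\tag{5.1}$$

Since $a_j$ may be decreased and $r$ increased, we have $\lambda_j\ge0$ and $t\ge0$. Taking the supremum over $\ell\le\varphi_x$ gives

$$\varphi_x(y)+\sum_j\lambda_jh(x,d_j)-tf(x)\le\alpha\quad(x\in X).$$

Thus $y\in Y$, and the choice $x=0$ gives $-g_0(y)\le\alpha$. Replacing $x$ by large multiples of $x$ gives the relation

$$h(x,y)+\sum_jh(x,\lambda_jd_j)\le tf(x)\quad(x\in X).$$

By Lemma 2.2,

$$\sum_j\lambda_jv(d_j)-tq\le-v(y)\le-g_0(y)\le\alpha,$$

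which contradicts (5.1).

The claim provides $x_n$ with $f(x_n)\le q$, $h_{x_n}\ge g_0$ and $h(x_n,d_j)\ge v(d_j)$ for $j\le n$. Lemma 4.1 completes the proof.

We obtain a duality theorem whose closedness hypothesis is purely algebraic.

**Theorem 5.1.** *Let $Y$ be a closed cone in a separable Banach space, every $h_x$ continuous, $g$ upper semicontinuous and $M^*$ finite. If $G$ is algebraically closed, then $M=M^*$ and the infimum in PHP is attained.*

Proof. Lemmas 2.2 and 5.1, with $v=g_0=g$, give $(g,M^*)\in G$. So some $x\in V$ satisfies $f(x)\le M^*\le M$.

To determine how much weaker this hypothesis is than closedness, we need a standard consequence of the open mapping theorem.

**Lemma 5.2.** *Let $N$ be a bounded closed convex subset of $E$ containing $0$. If its span $L$ has finite codimension, then $N-N$ is a neighborhood of $0$ in $L$.*

Proof. The set $N-N$ is bounded, symmetric and stable under countable convex combinations. Its gauge is therefore a complete norm on $L$, stronger than the norm of $E$. If $L'$ is an algebraic complement of $L$, addition $L\oplus L'\to E$ is then a continuous bijection of Banach spaces. Its inverse is continuous, so the two norms on $L$ are equivalent.

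**Theorem 5.2.** *Let $Y$ be a closed cone in a separable Banach space $E$ with $Y-Y=E$. Assume that every $h_x$ is continuous and that $W\ne\emptyset$. Then the following are equivalent:*

(i) *$G$ is closed;*

(ii) *$G$ is algebraically closed, and the linear span of $W$ has finite codimension in $E$.*

*If $\dim E\ge2$, they are also equivalent to the closedness of $C$.*

Proof. Assume (i), and let $\ell$ be any linear functional on $E$ vanishing on $W$. Lemma 2.2, applied with $g=\pm\ell$, gives $(\pm\ell|_Y,0)\in G$. Each $h_x$ is homogeneous and continuous at $0$, so $\ell$ is bounded on $\{y\in Y;\ \|y\|\le1\}$. By Lemma 5.2, $\ell$ is continuous. It follows that the span of $W$ is closed and that every linear functional on the quotient by this span is continuous. The quotient is therefore finite dimensional, and (ii) holds.

Assume (ii). Let a net $(v_i,q_i)$ in $G$, represented by $x_i$, converge to $(v,q)$. After passing to a subnet, the limit

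$$p(y)=\lim_i h(x_i,y)\in[v(y),\infty]$$

exists for every $y\in Y$. The function $p$ is sublinear, and $p\le q$ on $W$. We shall find $\ell\in E^*$ with $\ell\le p$ on $Y$. The argument is modelled on the automatic continuity of positive functionals.

Let $P=\{y\in Y;\ p(y)<\infty\}$, and let $L$ be its span. Fix $w\in W$. The set $W_1=\{y\in W;\ \|y-w\|\le1\}$ is bounded, closed and convex, and it has the same span as $W$. By (ii), there are $z_1,\ldots,z_r\in P$ such that the convex hull $N$ of $W_1\cup\{0,z_1,\ldots,z_r\}$ spans $L$. Being the convex hull of a bounded closed convex set and a finite set, $N$ is bounded and closed. By convexity, $p\le c$ on $N$ for some $c\ge0$.

The function $p$ is also bounded below on $N$. Otherwise take $a_k\in N$ with $p(a_k)\le-4^k$, and put $a=\sum_{k\ge1}2^{-k}a_k$. For each $k$ we have $a=2^{-k}a_k+(1-2^{-k})b_k$ with $b_k\in N$. This gives $v(a)\le p(a)\le c-2^k$ for all $k$, which is absurd.

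By Lemma 5.2, every $y\in P$ of sufficiently small norm has the form $a-b$ with $a,b\in N$, and then $p(y)\ge p(a)-p(b)$. Hence $p\ge-\kappa\|\cdot\|$ on $P$ for some $\kappa\ge0$. The function

$$\psi(z)=\inf\{p(y)+\kappa\|z-y\|;\ y\in P\}$$

is therefore finite and sublinear on $E$. It satisfies $\psi\le\kappa\|\cdot\|$ on $E$ and $\psi\le p$ on $Y$. The Hahn–Banach theorem gives a linear $\ell\le\psi$, as required.

Put $v'=\max\{v,\ell|_Y\}$. Since $v'\le p$, the points $(\min\{v',h_{x_i}\},q_i)$ of $G$ converge to $(v',q)$. Lemma 5.1 with $g_0=\ell|_Y$ gives $(v',q)\in G$, and hence $(v,q)\in G$. This proves (i). The assertion on $C$ follows from Theorem 3.1.

Separability cannot be omitted from Theorems 5.1 and 5.2. Indeed, by dominated convergence, Example 4.1 works equally for $Y=E=\ell^1(I)$, with $I$ uncountable and the usual coordinates. There $W$ is the unit ball and $G$ is algebraically closed, but $M^*<M$.

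Finally, Theorem 5.1 applies to problems in which neither key set is closed.

EXAMPLE 5.1. Let $K$ be a nonempty closed convex subset of an infinite dimensional separable Banach space $E$. Put

$$Y=E,\qquad X=\{x\in E^*;\ \sup\nolimits_Kx<\infty\},\qquad f(x)=\sup\nolimits_Kx,\qquad h(x,y)=x(y).$$

Then $W=K$ by the separation theorem. Let $x_n$ represent the terms of a sequence $(v_n,q_n)$ in $G$ converging to $(v,q)$. Since $v_n(y)\le x_n(y)\le-v_n(-y)$, the uniform boundedness principle shows that $x_n$ is bounded. Any weak\* cluster point of $x_n$ belongs to $X$ and represents $(v,q)$. Thus $G$ is algebraically closed for every $K$. By Theorem 5.2, neither $C$ nor $G$ is closed when the span of $K$ has infinite codimension, for instance when $K$ is compact.
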